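# The Exact Cost of a Non-Increasing Confidence Parameter for Randomized GP-UCB on Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite domain, the Gaussian process upper confidence bound (GP-UCB) algorithm keeps its Bayesian regret guarantee when its increasing confidence parameter is replaced by independent draws from one fixed distribution. Takeno, Inatsu, and Karasuyama left open whether the increase can also be avoided on a continuous domain, where their regret bound is $O(\sqrt{T\gamma_T\log T})$. This paper shows that no fixed distribution retains that bound, and determines the rates that are possible instead. For any moderately varying $\varphi$, some fixed distribution achieves $O(\sqrt{T\gamma_T}\,\log T\,\varphi(\log\log T))$ for all kernels under the usual assumption if and only if $\liminf_{u\to\infty}u^{3/2}\varphi(u)\varphi(\log u)>0$. Thus, the best rate is $\sqrt{T\gamma_T}\log T/(\log\log T)^{3/2+o(1)}$. We also give necessary and sufficient conditions for distributions with a finite mean, and for arbitrary data-dependent confidence parameters with a bounded mean. The necessity parts use only kernels with infinitely differentiable sample paths.

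## 1 Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function through a sequence of noisy evaluations. Each input is selected using a probabilistic model of the function, usually a Gaussian process (GP). We study the Bayesian setting, where the function is actually drawn from this model.

GP-UCB (Srinivas et al., 2010) adds a multiple of the posterior standard deviation to the posterior mean and evaluates a maximizer of the sum. Its analysis requires the square of the multiplier, called the confidence parameter, to grow like $\log t$, which causes over-exploration in practice. Following Berk et al. (2020), Takeno et al. (2023, 2024) randomize this parameter. Their improved randomized GP-UCB (IRGP-UCB) draws it from a shifted exponential distribution, and on a finite domain the same distribution works in every iteration.

On a continuous domain, their shift again grows like $\log t$. The resulting expected regret is $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain (Theorem 4.2 of Takeno et al., 2024). Removing this growth is listed as future work in the conclusion of that paper.

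In this paper, we determine how far this can be done under the same assumptions. The growth can be removed, but doing so multiplies the general regret bound by $(\log T)^{1/2+o(1)}$, and this loss is unavoidable. There are three natural meanings of "non-increasing," and we characterize the attainable rates for each of them. Table 1 summarizes the results.

**Table 1.** The factor multiplying $\sqrt{T\gamma_T}$ in regret bounds that hold for all kernels. The last three rows are optimal.

| Confidence parameter | Factor | Source |
|---|---|---|
| Growing like $\log t$ | $\sqrt{\log T}$ | Takeno et al. (2024) |
| Fixed distribution | $\log T/(\log\log T)^{3/2+o(1)}$ | Theorem 4.1 |
| Fixed distribution with a finite mean | $\log T\,(\log\log\log T)^{1/2+o(1)}$ | Theorem 4.2 |
| Any rule with a bounded mean | $\log T/(\log\log T)^{1/2}$ | Theorem 4.3 |

The characterization is finer than the table suggests. Write $\log_i$ for the $i$-fold iterated logarithm. For fixed distributions, the factors

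$$
\log T,\qquad \frac{\log T}{(\log_2T)^{3/2}},\qquad \frac{\log T\,(\log_3T)^{3/2}}{(\log_2T)^{3/2}},\qquad \frac{\log T\,(\log_3T)^{3/2}}{(\log_2T\,\log_4T)^{3/2}},\qquad\dots
$$

are alternately attainable and unattainable. The reason is that the tail of a fixed distribution at a level $z$ matters at two horizons. It supplies the necessary exploration when $T$ is exponential in $z$, and it causes over-exploration when $T$ is polynomial in $z$.

Section 1.1 discusses earlier work. Sections 2 and 3 define the setting and the algorithms. Section 4 gives the upper bounds (Section 4.1), the lower bounds (Section 4.2), the characterizations (Sections 4.3 and 4.4), and a consequence for IRGP-UCB (Section 4.5). Section 5 discusses what remains open.

### 1.1 Related Work

The closest lower bound is Theorem 4.6 of Takeno et al. (2024), which shows that a deterministic constant parameter incurs linear regret on two points. Takeno and Iwazaki (2026) adapt it to the regret tail of Thompson sampling. We borrow the idea of keeping the algorithm on an input that looks good. A fixed finite instance cannot prove our results, because IRGP-UCB with a constant shift succeeds on every such instance.

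Zheng (2026) determines the squared coefficient needed for a posterior band to cover $f$ under every design. It has order $\log\log t$ for the squared exponential kernel and order $\log t$ for Matérn kernels. These lower bounds concern coverage, which is not necessary for small regret. Zheng (2026) and Iwazaki (2025) also improve the regret bounds for these particular kernels, approaching the $\Omega(\sqrt T)$ lower bound of Scarlett (2018). Mandl and Kekkonen (2026) use a constant parameter in a different model, where the objective changes over time.

Regret bounds for algorithms that are optimistic only with some probability go back to analyses of linear Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Vaswani et al. (2020) apply this approach to a random confidence width. Their bound is inversely proportional to the probability of optimism, and their distribution depends on the horizon. Our upper bounds need a sharper dependence on that probability. The main tool, Lemma 4.2, is related to comparisons between information gain and effective dimension (Janz et al., 2026; Ma and Scarlett, 2026).

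Our examples use two classical ingredients. The first is the analysis of linear bandits with a Gaussian prior by Rusmevichientong and Tsitsiklis (2010), including their link between regret and exploration orthogonal to the optimum. The second is the encoding of a sequence of labels by nested intervals, as in the space-filling curve of Schoenberg (1938).

## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X=[0,1]^d$ and $f\sim\mathcal{GP}(0,k)$, and let $x^*$ maximize $f$. At iteration $t$, the algorithm selects $x_t$ and observes $y_t=f(x_t)+\epsilon_t$. The noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

Let $\mathcal F_t$ be generated by the first $t$ observations and all the internal randomness of the algorithm. This randomness is independent of $f$ and the noise. Given $\mathcal F_t$, the function $f$ is a GP with the usual posterior mean $\mu_t$ and standard deviation $\sigma_t$. For each $x$, the value $\sigma_t(x)$ is non-increasing in $t$.

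### 2.2 Regularity Assumptions

We use the assumptions of Theorem 4.2 of Takeno et al. (2024), excluding the zero kernel.

**Assumption 2.1.** The kernel is not identically zero and satisfies $k(x,x)\le1$. There are $a,b>0$ such that $\Pr(\sup_x|\partial_i f(x)|>L)\le ae^{-(L/b)^2}$ for all $L>0$ and $i\le d$.

We call such a kernel *admissible*. We call it *smooth* if its sample paths are also infinitely differentiable.

### 2.3 Regret

Put $\Delta(x)=f(x^*)-f(x)$, $r_t=\Delta(x_t)$, and $R_T=\sum_{t\le T}r_t$. The Bayesian cumulative regret is $\mathrm{BCR}_T=\mathbb E[R_T]$. The maximum information gain (MIG) is

$$
\gamma_T=\max_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det\bigl(I+\sigma^{-2}[k(x_s,x_t)]_{s,t\le T}\bigr).
$$

It is positive, non-decreasing, and subadditive in $T$. By Lemmas 5.3 and 5.4 of Srinivas et al. (2010), every input sequence satisfies

$$
\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T,\qquad C_1=2/\log(1+\sigma^{-2}).\tag{1}
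$$

We study the normalized regret

$$
\rho_T=\mathrm{BCR}_T/\sqrt{T\gamma_T}.
$$

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on $d$, $\sigma$, the kernel, the algorithm, and the rate under consideration. They never depend on the horizon or on a running index.

A function $\varphi:[0,\infty)\to(0,\infty)$ is *moderate* if $\varphi(v)\asymp\varphi(u)$ uniformly over $u\le v\le2u+1$. Iterating this condition gives a constant $C$ such that

$$
\max\Bigl\{\frac{\varphi(u)}{\varphi(v)},\frac{\varphi(v)}{\varphi(u)}\Bigr\}\le C\Bigl(\frac{1+v}{1+u}\Bigr)^{C}\qquad(0\le u\le v).\tag{2}
$$

Finite products of powers of $u$ and of its iterated logarithms are moderate after modification on a bounded interval.

**Definition 2.1.** An algorithm *attains* a moderate function $\varphi$ if $\rho_T=O(\log T\,\varphi(\log\log T))$ for every admissible kernel. The implied constant may depend on the kernel.

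## 3 Algorithm

Randomized GP-UCB selects

$$
x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+\zeta_t^{1/2}\sigma_{t-1}(x),
$$

with any fixed measurable tie-breaking. A *rule* specifies the $\mathcal F_{t-1}$-measurable parameters $\zeta_t\ge0$. We consider two restrictions on rules.

- A rule uses a *fixed distribution* $P$ if the $\zeta_t$ are i.i.d. from $P$, independently of $f$ and the noise. The distribution may depend on $d$ and $\sigma$, but not on the kernel. We write $G(z)=P((z,\infty))$.
- A rule has a *bounded mean* if $\sup_t\mathbb E[\zeta_t]<\infty$ for each admissible kernel. Such a rule may depend on the iteration, the data, and the kernel.

IRGP-UCB with a constant shift $s$ and rate $\lambda$ belongs to both classes, with $G(z)=e^{-\lambda(z-s)}$ for $z\ge s$.

Two constructions will attain the optimal rates. For a moderate function $q$, let $P_q$ be the distribution with

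$$
p_n=P_q(\{36^n\})\ \propto\ q(n)^2\,36^{-n},\qquad n=1,2,\dots
$$

The *two-point rule* lets $Z_t$ be the smallest power of two that is at least $1728(d+1)\log(t+1)$. It independently sets $\zeta_t=Z_t$ with probability $1/Z_t$ and $\zeta_t=0$ otherwise, so that $\mathbb E[\zeta_t]=1$. The numerical constants are chosen to shorten the proofs.

## 4 Regret Analysis

We first derive upper bounds for these two constructions. We then show that large confidence parameters can be neither too rare nor too frequent. Combining these results gives the characterizations.

### 4.1 Expected Regret Upper Bounds

Fix an admissible kernel and a sufficiently large $T$, and let $\beta=6(d+1)\log T$. Define the event

$$
E_t=\bigl\{|f(x)-\mu_s(x)|\le\beta^{1/2}\sigma_s(x)+1/T\ \text{ for all }x\in\mathcal X\text{ and }0\le s\le t\bigr\}
$$

and the potential

$$
H_t(z)=\mathbb 1_{E_t}\max_{x\in\mathcal X}\bigl\{\tfrac12z^{1/2}\sigma_t(x)-\Delta(x)\bigr\}.
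$$

The potential is nonnegative and non-decreasing in $z$. Since it uses the true gap $\Delta$, it is also non-increasing in $t$.

**Lemma 4.1.** The iterations $t\le T$ for which $E_{t-1}$ fails contribute $O(1)$ to $\mathrm{BCR}_T$. On $E_{t-1}$,

$$
r_t\le2H_{t-1}\bigl(36\max\{\zeta_t,4\beta\}\bigr)+4/T.\tag{3}
$$

If also $\zeta_t\ge4\beta$, then

$$
r_t+H_{t-1}(\zeta_t)\le\tfrac32\zeta_t^{1/2}\sigma_{t-1}(x_t)+2/T.\tag{4}
$$

See Appendix A.1 for the proof.

The next lemma improves (1) for a sparse set of iterations, provided that the posterior variances at their inputs have not fallen much since a common earlier time.

**Lemma 4.2.** Let $S$ be a finite set of iterations $t>s$ such that $\sigma_s(x_t)\le6\sigma_{t-1}(x_t)$. Then, for every integer $J\ge1$,

$$
\sum_{t\in S}\sigma_{t-1}^2(x_t)\lesssim\frac{\gamma_{J|S|}}{\log(1+J)}.
$$

*Proof.* Let $K$ be the posterior covariance matrix at time $s$ of the points $(x_t)_{t\in S}$, and let $\lambda_i$ be the eigenvalues of $\sigma^{-2}K$. Put $v=\sigma^{-2}\sum_{t\in S}\sigma_{t-1}^2(x_t)$ and $c_0=\sigma^2\log(1+\sigma^{-2})$.

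The hypothesis gives $\sum_i\lambda_i\le36v$. Omitting observations only increases posterior variances, so the chain rule for the determinant gives

$$
\sum_i\log(1+\lambda_i)\ge\sum_{t\in S}\log\bigl(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\bigr)\ge c_0v.
$$

Choose $\Lambda\ge1$ such that $\log(1+\lambda)\le c_0\lambda/72$ for $\lambda>\Lambda$. The eigenvalues above $\Lambda$ contribute at most $c_0v/2$ to the left side. Hence $\sum_{\lambda_i\le\Lambda}\lambda_i\ge c_0v/2$.

Now repeat each of the $|S|$ points $J$ times. The prior covariance matrix dominates $K$, so concavity of the logarithm yields

$$
2\gamma_{J|S|}\ge\sum_i\log(1+J\lambda_i)\ge\frac{\log(1+J)}{\Lambda}\sum_{\lambda_i\le\Lambda}\lambda_i\ge\frac{c_0v}{2\Lambda}\log(1+J).\qquad\square
$$

If an iteration with $\zeta_t\ge4\beta$ violates the hypothesis of Lemma 4.2, then (4) shows that the potential at level $\zeta_t$ has essentially halved since time $s$. This dichotomy gives the following estimate.

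**Lemma 4.3.** Let the $\zeta_t$ be mutually independent and independent of $f$ and the noise. Suppose that $\zeta_{s+1},\dots,\zeta_{s+N}$ have the same distribution $P$, where $s+N\le T$. Let $I\subset[4\beta,\infty)$ satisfy $p=P(I)\in(0,1/2]$ and $M=\int_Iz\,dP(z)<\infty$. Then, uniformly in $s$, $N$, $P$, and $I$,

$$
\sum_{t=s+1}^{s+N}\mathbb E\int_IH_{t-1}(z)\,dP(z)\lesssim\sqrt{\frac{T\gamma_TM}{\log(1/p)}}+1.
$$

See Appendix A.2 for the proof.

**Proposition 4.1.** Let the kernel be admissible, and put $u=\log\log T$. The fixed distribution $P_q$ satisfies

$$
\rho_T\lesssim\frac{\log T}{\sqrt u\,q(u)}+\sum_{i\ge0:\ 2^i\le2\log T}q(2^i).\tag{5}
$$

The two-point rule satisfies $\rho_T\lesssim\log T/\sqrt u$.

See Appendix A.3 for the proof. The first term in (5) is the cost of exploring rarely. The second is the cost of occasionally using a very large parameter.

### 4.2 Expected Regret Lower Bounds

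The first lower bound applies to every rule, including data-dependent ones.

**Lemma 4.4 (Too little exploration).** Let either $m_j=j$ for all $j$, or $m_j=m$ for a fixed integer $m\ge1$. Choose positive integers $z_1,z_2,\dots$ successively, each at least a threshold determined by its predecessors (see (8)). Then there is an admissible kernel with the following properties.

1. It is smooth if $m_j=j$, and has $C^m$ sample paths if $m_j=m$. In both cases, $\gamma_T=O(\log^2T)$.
2. For all large $j$ and every $g\in[e^{-z_j},z_j^{-1/2}]$, there is a horizon $T$ with $z_j\le\log T\lesssim m_jz_j$ and $\log\log T\asymp\log z_j$ such that every rule satisfies

$$
\frac1T\sum_{t\le T}\Pr(\zeta_t>z_j)\le g\quad\Longrightarrow\quad\rho_T^2\gtrsim\frac{z_j}{g\log(1/g)}.\tag{6}
$$

*Proof sketch.* The kernel has infinitely many scales. At scale $j$, an input can either probe a linear function of dimension proportional to $z_j$, or multiply the rest of the objective by a known factor slightly above one. The best probe is better than the multiplier. However, the UCB is positively homogeneous and subadditive, which forces it to prefer the multiplier in almost all iterations with $\zeta_t\le z_j$. Learning at this scale is therefore slowed by a factor $1/g$, while the MIG grows only by a factor $\log(1/g)$. See Appendix B for the complete proof. $\square$

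One could try to escape Lemma 4.4 by using a very heavy tail. The second lower bound rules this out using a stationary kernel of rank two.

**Lemma 4.5 (Too much exploration).** Let $k(x,x')=\cos(2\pi(x^{(1)}-x'^{(1)}))$, where $x^{(1)}$ is the first coordinate. This kernel is smooth and has $\gamma_T=O(\log T)$. If a fixed distribution satisfies $\mathrm{BCR}_T=O(T^{0.51})$ for this kernel, then

$$
\int_{T^{1/8}}^{T^{1/4}}G(z)\,dz\lesssim1+\rho_T^2\log T.
$$

See Appendix C for the proof. All the kernels in these two lemmas satisfy Assumption 2.1 with one common pair $(a,b)$.

### 4.3 Optimal Rates for Fixed Distributions

**Theorem 4.1.** A moderate function $\varphi$ is attained by some fixed distribution if and only if

$$
\liminf_{u\to\infty}\ u^{3/2}\varphi(u)\varphi(\log u)>0.\tag{7}
$$

If (7) fails, then for every fixed distribution there is a smooth kernel for which $\rho_T/(\log T\,\varphi(\log\log T))$ is unbounded.

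*Proof. Sufficiency.* Take $q(n)=(1+n)\varphi(\log(1+n))$, which is moderate. The first term of (5) has order $\log T/(u^{3/2}\varphi(\log u))$, and this is $O(\log T\,\varphi(u))$ by (7).

Let $i_1$ be the last index in the second term, so that $2^{i_1}\asymp\log T$ and $i_1\asymp u$. By (2),

$$
\sum_{i\le i_1}q(2^i)\lesssim2^{i_1}\varphi(i_1)\sum_{i\le i_1}2^{i-i_1}(1+i_1-i)^C\lesssim\log T\,\varphi(u).
$$

*Necessity.* Suppose that (7) fails but some $P$ achieves the rate for every smooth kernel. For large $u$, put $n=\lceil e^u\rceil$. Lemma 4.5 at the horizon $n^8$ gives

$$
\sum_{z=n+1}^{n^2}G(z)\le\int_n^{n^2}G(z)\,dz\lesssim u^3\varphi(\log u)^2.
$$

Since $\sum_{z=n+1}^{n^2}1/z\asymp u$, there is an integer $z(u)\in(n,n^2]$ with

$$
G(z(u))\le g(u):=C\,u^2\varphi(\log u)^2/z(u),
$$

where $C$ does not depend on $u$. We have $\log z(u)\asymp u$. By (2), we also have $z(u)^{-2}\le g(u)\le z(u)^{-1/2}$ for large $u$.

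Choose $u_j$ successively so that $u_j^{3/2}\varphi(u_j)\varphi(\log u_j)\le j^{-2}$ and $z_j=z(u_j)$ meets the threshold in Lemma 4.4. Apply that lemma with $m_j=j$ and $g=g(u_j)$. At the corresponding horizon $T$, we have $\log T\lesssim jz_j$ and $\log\log T\asymp u_j$. Therefore

$$
\rho_T^2\gtrsim\frac{z_j^2}{u_j^3\varphi(\log u_j)^2}\ge j^4z_j^2\varphi(u_j)^2\gtrsim j^2\bigl(\log T\,\varphi(\log\log T)\bigr)^2.
$$

Letting $j\to\infty$ gives a contradiction. $\square$

**Corollary 4.1.** Let $n\ge1$. There is a fixed distribution with

$$
\mathrm{BCR}_T=O\Bigl(\sqrt{T\gamma_T}\,\log T\prod_{i=2}^n(\log_iT)^{\frac32(-1)^{i+1}}\Bigr)
$$

for every admissible kernel if and only if $n$ is odd. In particular, no fixed distribution achieves $O(\sqrt{T\gamma_T\log T})$ for every admissible kernel.

*Proof.* For the corresponding $\varphi$, the product in (7) telescopes to $(\log_{n-1}u)^{\frac32(-1)^{n+1}}$, where $\log_0u=u$. The last claim follows from the case $n=2$. $\square$

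### 4.4 Optimal Rates under a Bounded Mean

The distributions used in Theorem 4.1 have an infinite mean. Takeno et al. (2024) measure the size of the confidence parameter by its mean, so we now ask what is possible when the mean stays bounded.

**Theorem 4.2.** A moderate function $\varphi$ is attained by some fixed distribution with a finite mean if and only if

$$
\sum_{n\ge1}\frac1{n\,\varphi(n)^2}<\infty.
$$

*Proof.* If the series converges, take $q(n)=1/(\sqrt{1+n}\,\varphi(n))$. The mean of $P_q$ is proportional to $\sum_nq(n)^2<\infty$. The first term of (5) has order $\log T\,\varphi(u)$. The second is $O(u)$, which is smaller by (2).

Suppose that the series diverges and $P$ has a finite mean. Then $\sum_n2^nG(2^n)<\infty$, so $\liminf_n n\varphi(n)^22^nG(2^n)=0$. We can therefore choose $z_j=2^{n_j}$ successively, as large as needed, such that

$$
G(z_j)\le g_j:=\frac1{j^4z_jn_j\varphi(n_j)^2}\in[z_j^{-2},z_j^{-1/2}].
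$$

Lemma 4.4 with $m_j=j$ gives horizons at which

$$
\rho_T^2\gtrsim j^4z_j^2\varphi(n_j)^2\gtrsim j^2\bigl(\log T\,\varphi(\log\log T)\bigr)^2.\qquad\square
$$

Thus a fixed distribution with a finite mean cannot even guarantee $O(\sqrt{T\gamma_T}\log T)$. Allowing dependence on the iteration, the data, and the kernel helps only slightly.

**Theorem 4.3.** A moderate function $\varphi$ is attained by some rule with a bounded mean if and only if $\liminf_{u\to\infty}u^{1/2}\varphi(u)>0$.

*Proof.* The two-point rule proves sufficiency, by Proposition 4.1.

If the condition fails, choose $u_j$ successively so that $u_j^{1/2}\varphi(u_j)\le j^{-2}$ and $z_j=\lceil e^{u_j}\rceil$ is at least $j^2$ and meets the threshold in Lemma 4.4. Take the resulting kernel with $m_j=j$.

For any rule with a bounded mean, Markov's inequality gives $\Pr(\zeta_t>z_j)\le j/z_j$ for all $t$, once $j$ is large. Hence (6) with $g=j/z_j$ yields

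$$
\rho_T^2\gtrsim\frac{z_j^2}{ju_j}\gtrsim j\bigl(\log T\,\varphi(\log\log T)\bigr)^2.\qquad\square
$$

Comparing Theorems 4.1 and 4.3 shows that a suitable fixed distribution with an infinite mean has a better general guarantee than every rule with a bounded mean.

### 4.5 Expected Regret of IRGP-UCB with a Constant Shift

For an exponential tail, the loss is polynomial.

**Corollary 4.2.** For every integer $m\ge1$, there is an admissible kernel with $C^m$ sample paths and $\gamma_T=O(\log^2T)$ that has the following property. For every constant shift $s\ge0$ and rate $\lambda>0$, there is $c>0$ such that IRGP-UCB has $\mathrm{BCR}_T\ge T^{1/2+c}$ for infinitely many $T$.

*Proof.* Apply Lemma 4.4 with $m_j=m$ and $g=e^{-\lambda'z_j}$, where $\lambda'=\min\{1,\lambda/2\}$. For large $j$ we have $G(z_j)\le g$. Hence $\rho_T^2\gtrsim e^{\lambda'z_j}$ at a horizon with $\log T\lesssim z_j$. $\square$

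## 5 Conclusion

We characterized the general regret bounds that randomized GP-UCB can achieve on a continuous domain without increasing its confidence parameter. In each of the three senses considered, the cost relative to the bound of Takeno et al. (2024) is a factor $(\log T)^{1/2+o(1)}$, and Theorems 4.1–4.3 determine the lower-order factors.

The lower bounds hold for one fixed kernel along a sequence of horizons, and the kernel of Lemma 4.4 is non-stationary. They therefore limit what can be proved under Assumption 2.1, and they do not exclude better results for squared exponential or Matérn kernels. It remains open whether the same characterizations hold for the class of stationary kernels. It is also open whether Theorem 4.1 changes when the distribution may depend on the entire kernel.

## Appendix A Proofs for the Upper Bounds

### A.1 Proof of Lemma 4.1

Let $L$ be the Lipschitz constant of $f$ with respect to the maximum norm. Assumption 2.1 gives $\mathbb E[L^2]<\infty$, and $\Delta\le L$ on $\mathcal X$. Both $\mu_t$ and $\sigma_t$ are $L_t$-Lipschitz, where $L_t^2=\mathbb E[L^2\mid\mathcal F_t]$. By the inequalities of Markov and Doob, $\max\{L,\sup_tL_t\}\le T$ with probability $1-O(T^{-2})$.

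Take a grid of $T^{3d}$ points that is $T^{-3}$-dense in $\mathcal X$. The inequality $|f-\mu_t|\le\beta^{1/2}\sigma_t$ holds on this grid for all $0\le t\le T$, except with probability at most $(T+1)T^{3d}e^{-\beta/2}\le2T^{-2}$. Extending it to $\mathcal X$ costs at most $(2+\beta^{1/2})T^{-2}\le1/T$.

Thus $\Pr(E_T^{\mathrm c})=O(T^{-2})$. The Cauchy–Schwarz inequality gives $T\,\mathbb E[L\mathbb 1_{E_T^{\mathrm c}}]=O(1)$, which proves the first claim.

On $E_{t-1}$, the selection rule implies that, for every $x$,

$$
(\zeta_t^{1/2}-\beta^{1/2})\sigma_{t-1}(x)-\Delta(x)\le(\zeta_t^{1/2}+\beta^{1/2})\sigma_{t-1}(x_t)-r_t+2/T.
$$

If $\zeta_t\ge4\beta$, maximizing over $x$ gives (4). In general, put $z=\max\{\zeta_t,4\beta\}$ and take $x=x^*$. Then

$$
r_t\le\tfrac32z^{1/2}\sigma_{t-1}(x_t)+\tfrac12z^{1/2}\sigma_{t-1}(x^*)+2/T.
$$

Doubling this inequality and subtracting $r_t$ gives

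$$
r_t\le\bigl(3z^{1/2}\sigma_{t-1}(x_t)-\Delta(x_t)\bigr)+z^{1/2}\sigma_{t-1}(x^*)+4/T\le2H_{t-1}(36z)+4/T.\qquad\square
$$

### A.2 Proof of Lemma 4.3

Put $w_n=\mathbb E\int_IH_{s+n}(z)\,dP(z)$, which is non-increasing in $n$. Fix $n\ge1$ with $2n\le N$, and consider the block of iterations $s+n<t\le s+2n$. Let $S$ consist of those $t$ in the block with $\zeta_t\in I$ and $\sigma_{s+n}(x_t)\le6\sigma_{t-1}(x_t)$.

Suppose that $t$ is in the block, $\zeta_t\in I$, $t\notin S$, and $E_{t-1}$ holds. Then (4) and $\Delta\ge0$ give

$$
H_{t-1}(\zeta_t)\le\tfrac14\zeta_t^{1/2}\sigma_{s+n}(x_t)-\Delta(x_t)+2/T\le\tfrac12H_{s+n}(\zeta_t)+2/T.
$$

For $t\in S$ we use (4) directly, and $H_{t-1}=0$ when $E_{t-1}$ fails. Hence every $t$ in the block with $\zeta_t\in I$ satisfies

$$
H_{t-1}(\zeta_t)\le\tfrac12H_{s+n}(\zeta_t)+\tfrac32\zeta_t^{1/2}\sigma_{t-1}(x_t)\mathbb 1\{t\in S\}+2/T.
$$

The variable $\zeta_t$ is independent of the functions $H_{t-1}$ and $H_{s+n}$. Multiply by $\mathbb 1\{\zeta_t\in I\}$, sum over the block, and take expectations. The Cauchy–Schwarz inequality gives

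$$
nw_{2n}\le\frac n2w_n+\frac32\Bigl(nM\ \mathbb E\sum_{t\in S}\sigma_{t-1}^2(x_t)\Bigr)^{1/2}+\frac{2n}T.
$$

Apply Lemma 4.2 with $J=\lfloor1/p\rfloor$. Subadditivity gives $\gamma_{J|S|}\le(1+J|S|/n)\gamma_n$. Since $\mathbb E|S|\le np$, we have $\mathbb E[\gamma_{J|S|}]\le2\gamma_T$. Therefore

$$
w_{2n}\le\frac{w_n}2+\frac B{\sqrt n}+\frac2T,\qquad B=C\sqrt{\frac{\gamma_TM}{\log(1/p)}},
$$

for a constant $C$. After enlarging $C$, we also have $w_1\le w_0\le\frac12\sqrt{Mp}\le B$, because $p\log(1/p)\le1$ and $\gamma_T\ge\gamma_1>0$.

Induction gives $w_n\le5B/\sqrt n+4/T$ for powers of two $n\le N$. By monotonicity, $w_n\le8B/\sqrt n+4/T$ for all $1\le n\le N$. Summing over $0\le n<N$ proves the lemma. $\square$

### A.3 Proof of Proposition 4.1

**The distribution $P_q$.** Let $n_0$ be the least integer with $36^{n_0}\ge4\beta$, and let $n_1=\lceil\log T\rceil$. Then $36^{n_0}\asymp\log T$ and $n_0\asymp u$.

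By (2), $G(36^{n_1})=O(T^{-2})$. Since $\zeta_t$ is independent of $f$, the iterations with $\zeta_t>36^{n_1}$ contribute $O(1)$ to the expected regret. Using (3) and $p_n\lesssim p_{n+1}$, we obtain

$$
\mathrm{BCR}_T\lesssim1+\sum_{t\le T}\mathbb E\,H_{t-1}(36^{n_0+1})+\sum_{t\le T}\ \sum_{n_0<n\le n_1+1}p_n\,\mathbb E\,H_{t-1}(36^n).
$$

For the first sum, apply Lemma 4.3 to $I=\{36^{n_0+1}\}$ and divide by $p=p_{n_0+1}$. Here $p\asymp q(u)^2/\log T$, $M\asymp q(u)^2$, and $\log(1/p)\asymp u$. The sum is therefore at most a constant times

$$
\sqrt{T\gamma_T}\,\frac{\log T}{\sqrt u\,q(u)}+\frac1p.
$$

For the second sum, use the nonempty sets among

$$
I_i=\{36^n:\ n>n_0,\ 2^i\le n<2^{i+1}\},\qquad 2^i\le2\log T.
$$

Each has $M\lesssim2^iq(2^i)^2$ and $\log(1/P_q(I_i))\gtrsim2^i$. By Lemma 4.3, its contribution is $O(\sqrt{T\gamma_T}\,q(2^i)+1)$.

All the additive terms are polylogarithmic in $T$. They are negligible after division by $\sqrt{T\gamma_T}$, which proves (5).

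**The two-point rule.** The iterations $t\le\sqrt T$ contribute $O(\sqrt T)$. The remaining iterations form at most two intervals on which $Z_t$ is constant. On each of them, its value $Z$ satisfies $144\beta\le Z\lesssim\log T$.

On $E_{t-1}$, use (3) when $\zeta_t=0$ and (4) when $\zeta_t=Z$. In both cases,

$$
r_t\le2H_{t-1}(Z)+\tfrac32\zeta_t^{1/2}\sigma_{t-1}(x_t)+4/T.
$$

Lemma 4.3 with $I=\{Z\}$, $p=1/Z$, and $M=1$ bounds the expected sum of the first terms by $O(Z\sqrt{T\gamma_T/\log Z})$. By (1) and $\mathbb E[\zeta_t]=1$, the expected sum of the second terms is $O(\sqrt{T\gamma_T})$. $\square$

## Appendix B Proof of Lemma 4.4

### B.1 Construction

The function will depend only on the first coordinate, so we work on $[0,1]$. Put $\ell_0=1$ and

$$
D_j=1600z_j,\qquad\ell_j=\frac{\ell_{j-1}}{3(2^{D_j}+2)},\qquad h_j=\frac{2^{-j-3}\ell_j^{m_j}}{\sqrt{D_j}},\qquad\eta_j=\frac{h_j\sqrt{D_j}}4.
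$$

The threshold in the statement of the lemma is

$$
z_{j+1}\ge1/h_j.\tag{8}
$$

Since $1/h_j\ge2^{m_jD_j}$, condition (8) implies $D_{j+1}\ge2D_j$ and $h_{j+1}\le h_j^2$. Write $D_{<j}=1+\sum_{i<j}D_i$. For $j\ge2$ we have $D_{<j}\le2D_{j-1}$ and $m_j\le2m_{j-1}$, and hence

$$
\log(1/h_j)\lesssim m_jz_j,\qquad m_jD_{<j}\lesssim\log z_j.\tag{9}
$$

The *labels* at scale $j$ are the following $2^{D_j}+2$ elements of $\mathbb R\times\mathbb R^{D_j}$:

$$
(0,0),\qquad(1,0),\qquad(0,c)\ \text{ with }c\in\{\pm D_j^{-1/2}\}^{D_j}.
$$

Divide $[0,1]$ into cells of length $\ell_j$ and assign these labels cyclically. The middle third of each cell at scale $j-1$ then contains exactly one cell with each label.

Fix a smooth function $\chi:[0,1]\to[0,1]$ that vanishes near both endpoints and equals one on $[1/3,2/3]$. On a cell $[x_0,x_0+\ell_j]$ with label $v$, define

$$
(\alpha_j(x),\psi_j(x))=\chi\bigl((x-x_0)/\ell_j\bigr)\,v.
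$$

Thus $0\le\alpha_j\le1$ and $\|\psi_j\|\le1$. At each point, at least one of $\alpha_j$ and $\psi_j$ vanishes.

Let $\theta_0\sim\mathcal N(0,1/2)$ and $\theta_j\sim\mathcal N(0,I_{D_j})$ be independent, and set

$$
f(x)=A(x)V(x),\qquad A(x)=\prod_{j\ge1}\bigl(1+\eta_j\alpha_j(x)\bigr),\qquad V(x)=\theta_0+\sum_{j\ge1}h_j\langle\theta_j,\psi_j(x)\rangle.\tag{10}
$$

This is a centered GP. Since $\sum_jh_j\sqrt{D_j}\le1/8$, we have $1\le A\le5/4$ and $k(x,x)\le\frac{25}{16}(\frac12+\frac18)\le1$.

**Lemma B.1.** Fix $x$, a scale $j$, and a label $v$ at that scale. Let $f^v(x)$ be given by (10) with $(\alpha_j(x),\psi_j(x))$ replaced by $v$. Then $f^v(x)=\int f\,d\nu$ for a probability measure $\nu$ on $[0,1]$ that does not depend on $(\theta_i)_{i\ge0}$.

*Proof.* Given any sequence of labels, successively choose the cell with the next label inside the middle third of the previous cell. The intersection is a point at which $(\alpha_i,\psi_i)$ equals the prescribed label for every $i$.

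For $i\ne j$, write $(\alpha_i(x),\psi_i(x))=\pi_iv_i$ with $\pi_i\in[0,1]$ and a label $v_i$. Independently prescribe $v_i$ with probability $\pi_i$, and $(0,0)$ otherwise. At scale $j$, prescribe $v$. Let $\nu$ be the distribution of the resulting point.

Each of these random choices affects at most one of $A$ and $V$. Hence, for fixed $(\theta_i)$, the variable $V$ and the factors of $A$ are mutually independent under $\nu$. Multiplying their expectations gives $f^v(x)$. $\square$

### B.2 Regularity and Information Gain

If $1\le m\le m_j$, then

$$
\|\eta_j\alpha_j\|_{C^m}\le C_m'2^{-j},\qquad\|h_j\langle\theta_j,\psi_j\rangle\|_{C^m}\le C_m'2^{-j}\|\theta_j\|/\sqrt{D_j},
$$

where $C_m'$ depends only on $m$ and $\chi$. Thus the product and the series in (10) converge almost surely in $C^m$ for every integer $m\le\sup_jm_j$.

Taking $m=1$ gives $\sup|f'|\le CX$ for an absolute constant $C$, where

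$$
X=\tfrac12|\theta_0|+\sum_{j\ge1}2^{-j-1}\|\theta_j\|/\sqrt{D_j}.
$$

Jensen's inequality gives $\mathbb E[e^{X^2/4}]\le\sqrt2$. Hence Assumption 2.1 holds with absolute constants.

For positive semidefinite matrices, $\log\det(I+K+K')\le\log\det(I+K)+\log\det(I+K')$. Split a Gram matrix into the contributions of $(\theta_i)_{i<j}$, of $\theta_j$, and of $(\theta_i)_{i>j}$. Bound the first two using their ranks and traces, and the last using its trace. This gives

$$
2\gamma_T\le D_{<j}\log\Bigl(1+\frac T{\sigma^2}\Bigr)+D_j\log\Bigl(1+\frac{2Th_j^2}{\sigma^2}\Bigr)+\frac{4Th_{j+1}^2}{\sigma^2}.\tag{11}
$$

Choose $j$ with $1/h_j\le T<1/h_{j+1}$. Then $D_j\lesssim\log T$, so $\gamma_T=O(\log^2T)$. This proves the first part of Lemma 4.4.

### B.3 Regret

Fix a large $j$, and drop the subscript $j$ from $z,D,h,\eta,\theta,\alpha,\psi$. Note that $\eta=10h\sqrt z$. Define

$$
p_*=\tfrac14\Pr\bigl(\theta_0\in[\tfrac54,\tfrac74]\bigr),\qquad c_1=\frac{\sigma^2p_*}8,\qquad c_2=\frac{c_1p_*}8,\qquad n=\Bigl\lfloor\frac{c_1z}{h^2}\Bigr\rfloor,\qquad T=\Bigl\lfloor\frac{c_2z}{gh^2}\Bigr\rfloor.
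$$

Since $e^{-z}\le g\le z^{-1/2}$ and $1/h\ge2^{1600z}$, we have $\max\{2n,e^z\}\le T\le h^{-3}$ for large $j$. The claims about $\log T$ and $\log\log T$ follow from (9). Moreover, (9) and (11) give

$$
\gamma_T\lesssim z\log z+z\log(z/g)\lesssim z\log(1/g)\le z^2.\tag{12}
$$

Consider a rule that satisfies the hypothesis of (6). We call iteration $t$ a *probe* if $\psi(x_t)\ne0$. Let $N_t$ be the number of probes up to time $t$. Let $\tau$ be the first time at which $N_t=n$, or $T$ if that is earlier. We will show that $N_T<n$ with probability bounded away from zero.

**Step 1: A favorable prior event.** Let $\Omega_1$ be the event that

$$
\theta_0\in[\tfrac54,\tfrac74],\qquad\sum_{i\ge1}h_i\|\theta_i\|\le\tfrac14,\qquad\|\theta\|_1\ge\tfrac34D.
$$

The second condition has probability at least $1/2$ by Markov's inequality. The probability of the third tends to one, because $\sqrt{2/\pi}>3/4$. Both are independent of the first, so $\Pr(\Omega_1)\ge p_*$.

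Put $V^-(x)=V(x)-h\langle\theta,\psi(x)\rangle$. On $\Omega_1$, both $V$ and $V^-$ take values in $[1,2]$ everywhere.

**Step 2: The first $n$ probes reveal little about $\theta$.** Let $\hat\theta_t=\mathbb E[\theta\mid\mathcal F_t]$. Revealing all the other Gaussian coefficients can only reduce the posterior variance of a coordinate $\theta^{(i)}$. Since $A^2\le2$,

$$
\operatorname{Var}(\theta^{(i)}\mid\mathcal F_t)\ge\Bigl(1+\frac{2h^2}{\sigma^2}\sum_{s\le t}\psi^{(i)}(x_s)^2\Bigr)^{-1}.
$$

It follows that $D-\sum_i\operatorname{Var}(\theta^{(i)}\mid\mathcal F_t)\le2h^2N_t/\sigma^2$.

The process $\|\hat\theta_t\|^2+\sum_i\operatorname{Var}(\theta^{(i)}\mid\mathcal F_t)$ equals $\mathbb E[\|\theta\|^2\mid\mathcal F_t]$, so it is a martingale with mean $D$. Optional stopping gives $\mathbb E\|\hat\theta_\tau\|^2\le2h^2n/\sigma^2\le p_*z/4$. By Doob's inequality, the event

$$
\Omega_2=\Bigl\{\max_{t\le\tau}\|\hat\theta_t\|\le\sqrt z\Bigr\}
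$$

has probability at least $1-p_*/4$.

**Step 3: Few iterations are exceptional.** Call $t\le T$ *exceptional* if $\zeta_t>z$ or $|f(x_t)-\mu_{t-1}(x_t)|>1/2$. By Chebyshev's inequality, (1), and (12), the expected number of exceptional iterations is at most

$$
gT+4C_1\gamma_T\le c_2zh^{-2}+O(z^2).
$$

Let $\Omega_3$ be the event that there are fewer than $n$ of them. Markov's inequality gives $\Pr(\Omega_3)\ge1-p_*/4$ for large $j$. Thus $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$ has probability at least $p_*/2$.

**Step 4: On $\Omega$, every probe up to time $\tau$ is exceptional.** For a linear combination $\xi$ of the Gaussian coefficients with $\mathcal F_{t-1}$-measurable weights, put

$$
U(\xi)=\mathbb E[\xi\mid\mathcal F_{t-1}]+\zeta_t^{1/2}\operatorname{Var}(\xi\mid\mathcal F_{t-1})^{1/2}.
$$

This functional is positively homogeneous and subadditive. Lemma B.1, Minkowski's inequality, and the selection rule give $U(f^v(x_t))\le U(f(x_t))$ for every label $v$ at scale $j$.

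Suppose that $t\le\tau$ is a probe, so that $\alpha(x_t)=0$. Taking $v=(1,0)$ and dividing by $A(x_t)$ gives

$$
(1+\eta)\,U(V^-(x_t))\le U(V(x_t)).
$$

Put $\xi=h\langle\theta,\psi(x_t)\rangle$. Subadditivity gives $U(V^-(x_t))\ge U(V(x_t))-U(\xi)$, and therefore

$$
\eta\,U(V(x_t))\le(1+\eta)\,U(\xi).\tag{13}
$$

If $t$ is not exceptional, then on $\Omega$,

$$
U(V(x_t))\ge\frac{\mu_{t-1}(x_t)}{A(x_t)}\ge V(x_t)-\frac12\ge\frac12,\qquad U(\xi)\le h\bigl(\|\hat\theta_{t-1}\|+\zeta_t^{1/2}\bigr)\le2h\sqrt z.
$$

The left side of (13) is then at least $5h\sqrt z$, while the right side is at most $4h\sqrt z$. This is a contradiction.

Consequently, $N_\tau<n$ on $\Omega$. By the definition of $\tau$, this forces $\tau=T$ and $N_T<n\le T/2$.

**Step 5: Iterations that are not probes incur regret.** Suppose that $\psi(x_t)=0$. Take $v=(0,c)$, where the signs of $c$ agree with those of $\theta$. Lemma B.1 gives $f(x^*)\ge f^v(x_t)$. Hence, on $\Omega_1$,

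$$
r_t\ge\frac{A(x_t)}{1+\eta\alpha(x_t)}\Bigl(\frac{h\|\theta\|_1}{\sqrt D}-\eta\alpha(x_t)V^-(x_t)\Bigr)\ge3\eta-2\eta=\eta.
$$

Regret is nonnegative, so $\mathrm{BCR}_T\ge p_*T\eta/4$. Together with (12), this gives

$$
\rho_T^2\gtrsim\frac{Th^2z}{z\log(1/g)}\gtrsim\frac z{g\log(1/g)}.\qquad\square
$$

## Appendix C Proof of Lemma 4.5

Write $f(x)=\langle\theta,\psi(x)\rangle$, where $\theta\sim\mathcal N(0,I_2)$ and $\psi(x)=(\cos2\pi x^{(1)},\sin2\pi x^{(1)})$. This representation shows that the kernel is smooth and admissible, and that $\gamma_T\le\log(1+T/\sigma^2)$.

Define

$$
Y_t=\min\{\zeta_t,T^{1/4}\}\,\mathbb 1\{\zeta_t>T^{1/8}\},\qquad Q=10(\mathrm{BCR}_T+\sqrt T).
$$

The integral in the lemma is at most $\mathbb E[Y_1]$. It therefore suffices to prove $\mathbb E[Y_1]\lesssim Q^2/T$, and we may assume that $\mathbb E[Y_1]\ge1$. Consider the following four events.

1. $1\le\|\theta\|\le2$. This has probability $e^{-1/2}-e^{-2}>0.4$.
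2. $R_T\le Q$. This has probability at least $0.9$ by Markov's inequality.
3. $\sum_{T/2<t\le T}Y_t\ge T\,\mathbb E[Y_1]/4$. This has probability $1-O(T^{-3/4})$ by Chebyshev's inequality.
4. $|f-\mu_t|\le2\sqrt{\log T}\,\sigma_t$ on $\mathcal X$ for all $t\le T$. This has probability $1-O(1/T)$, since the squared standardized posterior error of $\theta$ is $\chi^2_2$.

For large $T$, these events have a common outcome. Fix one, put $\mathbf u=\theta/\|\theta\|$, and let $\mathbf v$ be a unit vector orthogonal to $\mathbf u$. For every $s$,

$$
r_s=\|\theta\|\bigl(1-\langle\mathbf u,\psi(x_s)\rangle\bigr)\ge\tfrac12\langle\mathbf v,\psi(x_s)\rangle^2.\tag{14}
$$

Fix $t\in(T/2,T]$ with $Y_t>0$, and let $\Gamma=I+\sigma^{-2}\sum_{s<t}\psi(x_s)\psi(x_s)^\top$ be the posterior precision matrix. By (14),

$$
\mathbf v^\top\Gamma\mathbf v\le1+2Q/\sigma^2\le C_2Q
$$

for a constant $C_2$. Since $\operatorname{tr}\Gamma\ge(t-1)/\sigma^2$ and $Q=o(T)$, we also have $\mathbf u^\top\Gamma\mathbf u\gtrsim T$.

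Let $s_{\mathbf u}^2=\mathbf u^\top\Gamma^{-1}\mathbf u$ and $s_{\mathbf v}^2=\mathbf v^\top\Gamma^{-1}\mathbf v$. The formula for the inverse of a $2\times2$ matrix gives

$$
s_{\mathbf v}^2\ge\frac1{C_2Q},\qquad\frac{s_{\mathbf u}^2}{s_{\mathbf v}^2}=\frac{\mathbf v^\top\Gamma\mathbf v}{\mathbf u^\top\Gamma\mathbf u}\lesssim\frac QT.
$$

Put $\delta=\sqrt{Y_t/(64C_2Q)}$. Then $\delta\le\zeta_t^{1/2}s_{\mathbf v}/8$, and $\delta\le1$ for large $T$.

By the fourth event and $\zeta_t>T^{1/8}$, the UCB lies between $f+\frac12\zeta_t^{1/2}\sigma_{t-1}$ and $f+\frac32\zeta_t^{1/2}\sigma_{t-1}$. Compare $x_t$ with a point whose feature vector is $\sqrt{1-\delta^2}\,\mathbf u+\delta\mathbf v$. The gap at that point is at most $2\delta^2$, so

$$
\tfrac32\zeta_t^{1/2}\bigl(s_{\mathbf u}+|\langle\mathbf v,\psi(x_t)\rangle|\,s_{\mathbf v}\bigr)\ge-2\delta^2+\tfrac12\zeta_t^{1/2}(\delta s_{\mathbf v}-s_{\mathbf u}).
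$$

Dividing by $\zeta_t^{1/2}s_{\mathbf v}$ yields

$$
\tfrac32|\langle\mathbf v,\psi(x_t)\rangle|\ge\frac\delta4-O\bigl(\sqrt{Q/T}\bigr).
$$

The last term is $o(\delta)$ uniformly in $t$, because $\delta^2\gtrsim T^{1/8}/Q$ and $Q^2/T=O(T^{0.02})$. Hence (14) gives $r_t\gtrsim\delta^2\gtrsim Y_t/Q$.

Summing over $t$ and using the second and third events, we obtain

$$
Q\ge R_T\gtrsim T\,\mathbb E[Y_1]/Q.
$$

Therefore $\mathbb E[Y_1]\lesssim Q^2/T\lesssim1+\rho_T^2\log T$. $\square$
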